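# A Note on Two Theorems about Extensions of Monotone Operators to the Bidual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems established by M. Rocco in J. Convex Analysis 19 (2012), 125–140. The first says that the biconjugate of any member of the Fitzpatrick family of a monotone operator represents a monotone extension to the bidual, and compares this extension with those of Gossez. We obtain it from one application of the sandwich theorem. The second is a density property for pairs of operators of type (D\*) that satisfy conditions of Attouch–Brezis type. We obtain it from Fenchel duality and one application of Ekeland's principle.

*Keywords:* Monotone operator, type (D), convex representation, bidual, sandwich theorem, Ekeland's principle

*2020 Mathematics Subject Classification:* 47H05, 46N10, 47N10

## 1. Introduction

Extensions to the bidual have been a basic tool for monotone operators on nonreflexive Banach spaces since the work of Gossez [7]. Fitzpatrick's convex representations [6] later made it possible to study them by conjugation. Following this approach, Rocco [11] proved two theorems. His main result on extensions, [11, Theorem 3.2], concerns the operator represented by $h^{**}$, where $h$ belongs to the Fitzpatrick family of an arbitrary monotone operator. The other, [11, Theorem 4.6], is a density result for operators of type (D\*) under qualification conditions. Both proofs rest on substantial earlier results.

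The difficulty in the first theorem is to show that $h^{**}$ majorizes the duality product on $X^{**}\times X^*$. This inequality is due to Marques Alves and Svaiter [9, Corollary 4.3]. Their proof identifies $h^{**}$ with a lower limit by separation in the weak\* $\times$ norm topology, truncates $h$ by a duality argument of Rockafellar [14], extracts a bounded net, and passes to the limit. The survey [2, Theorem 3.2] presents this construction of the net along with another one, due to Simons, which uses an auxiliary topology on the bidual. We keep only Rockafellar's idea of working on a large ball. On such a ball the duality product has an obvious concave minorant, and any affine function lying between this minorant and $h$ proves the inequality. No approximating net has to be constructed.

Rocco reduces the second theorem to a result on ranges of sums, [12, Theorem 4.6]. The difficulty here is to pass from a point where a convex function is close to the duality product to a nearby point where the two are equal. In [8, 18], and in the self-contained treatment of Simons [16, Theorems 4.4 and 4.8], this is done by constructing a Cauchy sequence of approximate solutions to auxiliary problems. We replace that construction by one application of Ekeland's principle to the square root of the gap. Applying the principle to a power of a function is a familiar device in the theory of error bounds (see, e.g., [4]), but we have not found it used for this purpose.

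Section 2 fixes notation and states the three classical theorems that we use. Sections 3 and 4 prove Rocco's first and second theorem, respectively. No result on monotone operators is used without proof.

## 2. Notation and Preliminary Facts

All Banach spaces are real and are identified with subspaces of their biduals. Operators have nonempty graphs. For a Banach space $Y$, we give $Y\times Y^*$ the maximum norm. Its dual is $Y^*\times Y^{**}$ with the sum norm, under the pairing
$$\langle (y,y^*),(u^*,u^{**})\rangle=\langle y,u^*\rangle+\langle u^{**},y^*\rangle .$$
The duality product is denoted by $\pi$, whatever the order of the factors, and $\top$ exchanges the two variables. For $z,d\in Y\times Y^*$ and $e\in Y^*\times Y^{**}$, we have $\langle z,z^\top\rangle=2\pi(z)$ and
$$\pi(z+d)=\pi(z)+\langle d,z^\top\rangle+\pi(d),\qquad \pi(z^\top+e)=\pi(z)+\langle z,e\rangle+\pi(e). \tag{1}$$

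Let $T:X\rightrightarrows X^*$ be monotone, with graph $\mathcal G(T)$. Its *Fitzpatrick family* $\mathcal H_T$ consists of the lower semicontinuous convex functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ such that $h\ge\pi$ everywhere and $h=\pi$ on $\mathcal G(T)$. If some such $h$ equals $\pi$ only on $\mathcal G(T)$, then $T$ is *representable* and $h$ is a *convex representation* of it. We write $\delta_C$ for the indicator function of a set $C$, and $\sigma_T$ for the largest lower semicontinuous convex minorant of $\pi+\delta_{\mathcal G(T)}$.

An operator $U:X^{**}\rightrightarrows X^*$ is called monotone when $U^{-1}:X^*\rightrightarrows X^{**}$ is monotone. The Fitzpatrick function of $U^{-1}$ is
$$\varphi_{U^{-1}}(x^*,x^{**})=\sup_{(y^{**},y^*)\in\mathcal G(U)}\{\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle-\langle y^{**},y^*\rangle\}.$$
In particular, $\varphi_{T^{-1}}=(\pi+\delta_{\mathcal G(T)})^*=\sigma_T^*$.

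Let $\tau$ be the product of the weak\* topology of $X^{**}$ and the norm topology of $X^*$.

**Definition 2.1.** Let $T:X\rightrightarrows X^*$ be monotone.

(a) The graph of $\overline T:X^{**}\rightrightarrows X^*$ is the set of $\tau$-limits of bounded nets in $\mathcal G(T)$.

(b) The graph of $\widetilde T:X^{**}\rightrightarrows X^*$ is the set of $(x^{**},x^*)$ such that $\langle x^{**}-y,x^*-y^*\rangle\ge0$ for all $(y,y^*)\in\mathcal G(T)$.

(c) $T$ is *of type (D)* if $\overline T=\widetilde T$.

Constant nets show that $\mathcal G(T)\subseteq\mathcal G(\overline T)$. If a bounded net $(x_\alpha,x^*_\alpha)$ is $\tau$-convergent to $(x^{**},x^*)$, then
$$\langle x_\alpha,x_\alpha^*\rangle=\langle x_\alpha,x^*\rangle+\langle x_\alpha,x^*_\alpha-x^*\rangle\longrightarrow\langle x^{**},x^*\rangle. \tag{2}$$

For $h\in\mathcal H_T$, the symbol $h^{**}$ will always mean the restriction of the biconjugate to $X^{**}\times X^*$:
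$$h^{**}(x^{**},x^*)=\sup_{(u^*,u^{**})\in X^*\times X^{**}}\{\langle x^{**},u^*\rangle+\langle u^{**},x^*\rangle-h^*(u^*,u^{**})\}. \tag{3}$$
This is a supremum of $\tau$-continuous affine functions, so it is convex and $\tau$-lower semicontinuous, hence also norm lower semicontinuous. Moreover, $h^{**}\le h$ on $X\times X^*$.

In the next three statements $Z$ is a Banach space. Section 3 needs only the first, which is a form of the Hahn–Banach theorem.

**Theorem 2.2 (Sandwich theorem; see [13]).** *Let $\phi,-c:Z\to\mathbb R\cup\{+\infty\}$ be convex, with $c\le\phi$. If $c$ is finite and continuous at a point of $\operatorname{dom}\phi$, then there is a continuous affine function $\ell$ with $c\le\ell\le\phi$.*

**Theorem 2.3 (Attouch–Brezis [1]).** *Let $\phi_1,\phi_2:Z\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. If $\bigcup_{\lambda>0}\lambda(\operatorname{dom}\phi_1-\operatorname{dom}\phi_2)$ is a closed subspace, then*
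$$(\phi_1+\phi_2)^*(z^*)=\min_{z_1^*+z_2^*=z^*}\{\phi_1^*(z_1^*)+\phi_2^*(z_2^*)\}\qquad\text{for all } z^*\in Z^*.$$

**Theorem 2.4 (Ekeland [5]).** *Let $\psi:Z\to[0,+\infty]$ be lower semicontinuous and finite at $z_0$. Then there is $z\in Z$ such that $\psi(z)+\frac12\|z-z_0\|\le\psi(z_0)$ and $\psi(z+d)\ge\psi(z)-\frac12\|d\|$ for all $d\in Z$.*

## 3. Representable Extensions to the Bidual

For a monotone operator $T:X\rightrightarrows X^*$ and $h\in\mathcal H_T$, define $\widehat T_h:X^{**}\rightrightarrows X^*$ as in [11] by
$$\mathcal G(\widehat T_h)=\{(x^{**},x^*)\in X^{**}\times X^*: h^{**}(x^{**},x^*)=\langle x^{**},x^*\rangle\}.$$

**Theorem 3.1 ([11, Theorem 3.2]).** *Let $X$ be a Banach space, $T:X\rightrightarrows X^*$ a monotone operator and $h\in\mathcal H_T$. Then:*

(a) *$h^{**}\ge\pi$ on $X^{**}\times X^*$;*

(b) *$\widehat T_h^{-1}$ is a representable monotone operator with convex representation $h^{**\top}$, and $\mathcal G(\overline T)\subseteq\mathcal G(\widehat T_h)\subseteq\mathcal G(\widetilde T)$;*

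(c) *$\varphi_{\overline T^{-1}}=\varphi_{\widehat T_{\sigma_T}^{-1}}=\sigma_T^*$.*

**Proof.** (a) Fix $(x^{**},x^*)\in X^{**}\times X^*$ and $(a,a^*)\in\mathcal G(T)$, and take $R>\max\{\|x^{**}\|,\|a\|\}$. The function
$$c(y,y^*)=\begin{cases}\langle y,x^*\rangle-R\|y^*-x^*\|,&\|y\|\le R,\\ -\infty,&\|y\|>R,\end{cases}$$
is concave, is continuous at $(a,a^*)\in\operatorname{dom}h$, and satisfies $c\le\pi\le h$. By Theorem 2.2 there are $u^*\in X^*$, $u^{**}\in X^{**}$ and $\beta\in\mathbb R$ such that
$$c(y,y^*)\le\langle y,u^*\rangle+\langle u^{**},y^*\rangle-\beta\le h(y,y^*)\qquad\text{for all }(y,y^*)\in X\times X^*.$$
The second inequality says that $h^*(u^*,u^{**})\le\beta$. In the first, put $y^*=x^*$ and take the supremum over $\|y\|\le R$. This gives
$$\langle x^{**},x^*-u^*\rangle\le R\|x^*-u^*\|\le\langle u^{**},x^*\rangle-\beta .$$
Hence, by (3),
$$\langle x^{**},x^*\rangle\le\langle x^{**},u^*\rangle+\langle u^{**},x^*\rangle-\beta\le h^{**}(x^{**},x^*).$$

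(b) Monotonicity follows from the usual midpoint argument (cf. [3]). For $p,q\in\mathcal G(\widehat T_h)$, item (a) and convexity give
$$\pi(p-q)=2\pi(p)+2\pi(q)-4\pi\big(\tfrac{p+q}2\big)\ge2h^{**}(p)+2h^{**}(q)-4h^{**}\big(\tfrac{p+q}2\big)\ge0 .$$
By (a) and the definition of $\widehat T_h$, the function $h^{**\top}$ is a convex representation of $\widehat T_h^{-1}$.

If $p$ is the $\tau$-limit of a bounded net $(p_\alpha)$ in $\mathcal G(T)$, then (a), $\tau$-lower semicontinuity and (2) give
$$\pi(p)\le h^{**}(p)\le\liminf_\alpha h(p_\alpha)=\lim_\alpha\pi(p_\alpha)=\pi(p).$$
So $\mathcal G(\overline T)\subseteq\mathcal G(\widehat T_h)$. In particular $\widehat T_h$ is a monotone extension of $T$, whence $\mathcal G(\widehat T_h)\subseteq\mathcal G(\widetilde T)$.

(c) We argue as in [11]. Since $h\le\sigma_T\le\pi+\delta_{\mathcal G(T)}$, we have $\sigma_T\in\mathcal H_T$. Thus $\mathcal G(T)\subseteq\mathcal G(\overline T)\subseteq\mathcal G(\widehat T_{\sigma_T})$ by (b), and
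$$\sigma_T^*=\varphi_{T^{-1}}\le\varphi_{\overline T^{-1}}\le\varphi_{\widehat T_{\sigma_T}^{-1}}\le\sigma_T^*.$$
The last inequality is the Fenchel inequality for $\sigma_T^*$ and $\sigma_T^{**}$, because $\pi=\sigma_T^{**}$ on $\mathcal G(\widehat T_{\sigma_T})$. $\square$

## 4. Extensions of Type (D) and the Density Property

Following [11], a maximal monotone operator $T:X\rightrightarrows X^*$ is *of type (D\*)* if $\overline T^{-1}:X^*\rightrightarrows X^{**}$ is maximal monotone of type (D).

We need two lemmas. The first is essentially Simons's observation that type (D) implies type (NI) [15, Lemma 15].

**Lemma 4.1.** *Let $Y$ be a Banach space, $A:Y\rightrightarrows Y^*$ maximal monotone of type (D), and $f\in\mathcal H_A$. Then $f^*\ge\pi$ on $Y^*\times Y^{**}$. If $z\in Y\times Y^*$ and $f^*(z^\top)=\pi(z)$, then $z\in\mathcal G(A)$.*

**Proof.** Suppose that $\gamma:=\langle u^{**},u^*\rangle-f^*(u^*,u^{**})\ge0$. Since $f=\pi$ on $\mathcal G(A)$, the definition of $f^*$ gives
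$$\langle u^{**}-a,u^*-a^*\rangle\ge\gamma\qquad\text{for all }(a,a^*)\in\mathcal G(A).$$
So $(u^{**},u^*)\in\mathcal G(\widetilde A)=\mathcal G(\overline A)$. Along a bounded net in $\mathcal G(A)$ with $a^*_\alpha\to u^*$ in norm, the left side tends to $0$. Hence $\gamma=0$. If in addition $u^{**}\in Y$, the displayed inequality and maximality give $(u^{**},u^*)\in\mathcal G(A)$. $\square$

The second lemma is a form of the Brøndsted–Rockafellar property of [8, 18]. The statement is known, and our contribution is the proof.

**Lemma 4.2.** *Let $Y$ be a Banach space and $H:Y\times Y^*\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous convex function, with $H\ge\pi$ on $Y\times Y^*$ and $H^*\ge\pi$ on $Y^*\times Y^{**}$. If $\varepsilon>0$ and $H(z_0)\le\pi(z_0)+\varepsilon^2$, then there is $z\in Y\times Y^*$ such that*
$$\|z-z_0\|\le2\varepsilon\qquad\text{and}\qquad H(z)=H^*(z^\top)=\pi(z).$$

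**Proof.** Apply Theorem 2.4 to $\psi=\sqrt{H-\pi}$. It gives a point $z$ with $\|z-z_0\|\le2\varepsilon$ and $r:=\psi(z)<+\infty$. Since $s^2\ge r^2+2r(s-r)$ for all real $s$, we have $\psi(z+d)^2\ge r^2-r\|d\|$ for every $d$. By (1), this reads
$$H(z+d)-H(z)-\langle d,z^\top\rangle\ge\pi(d)-r\|d\|.$$
Replace $d$ by $td$ with $0<t<1$, divide by $t$, and let $t\to0$. As $H$ is convex and $\pi(td)=t^2\pi(d)$, we obtain
$$H(z+d)-H(z)-\langle d,z^\top\rangle\ge-r\|d\|\qquad\text{for all }d.$$

Both sides vanish at $d=0$, so Theorem 2.2 places a linear functional $e\in Y^*\times Y^{**}$ between them. Then $\|e\|\le r$ and $z^\top+e\in\partial H(z)$. Since $H(z)=\pi(z)+r^2$,
$$\pi(z^\top+e)\le H^*(z^\top+e)=\langle z,z^\top+e\rangle-H(z)=\pi(z)+\langle z,e\rangle-r^2. \tag{4}$$
By (1), it follows that $r^2\le-\pi(e)\le\frac14\|e\|^2\le\frac14r^2$. Thus $r=0$ and $e=0$. So $H(z)=\pi(z)$, and (4) gives $H^*(z^\top)=\pi(z)$. $\square$

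Let $p_1,p_2$ be the coordinate projections, and set $\varrho_1(a,b)=(-a,b)$ and $\varrho_2(a,b)=(a,-b)$. For an operator $U$, put $\mathcal G(-U)=\varrho_2\mathcal G(U)$. For $w\in X^{**}\times X^*$, the translate $\mathcal T_wh^{**}$ of [11] is the lower semicontinuous convex function on $X^{**}\times X^*$ given by
$$(\mathcal T_wh^{**})(p)=h^{**}(p+w)-\pi(p+w)+\pi(p). \tag{5}$$

**Theorem 4.3 ([11, Theorem 4.6]).** *Let $X$ be a Banach space, $S,T:X\rightrightarrows X^*$ maximal monotone operators of type (D\*), and $w=(w^{**},w^*)\in X^{**}\times X^*$. Suppose that, for some $h\in\mathcal H_S$ and $k\in\mathcal H_T$,*
$$\bigcup_{\lambda>0}\lambda\,[\operatorname{dom}h^{**}-\varrho_1(\operatorname{dom}k^{**})-w]\quad\text{is a closed subspace of }X^{**}\times X^*, \tag{6}$$
$$\bigcup_{\lambda>0}\lambda\,[p_2(\operatorname{dom}\mathcal T_wh^{**})-p_2(\operatorname{dom}k^{**})]\quad\text{is a closed subspace of }X^*. \tag{7}$$
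*Then there is a sequence $(w_n^{**})$ converging in norm to $w^{**}$ such that $(w_n^{**},w^*)\in\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$. In particular, if such $h$ and $k$ exist for every $w$, then $\operatorname{cl}(\mathcal G(\widetilde S)+\mathcal G(-\widetilde T))=X^{**}\times X^*$.*

**Proof.** Put $Y=X^*$, and define functions $f,g$ on $Y\times Y^*$ and operators $A,B:Y\rightrightarrows Y^*$ by
$$f=(\mathcal T_wh^{**})^\top,\qquad g=k^{**\top},\qquad\mathcal G(A)=(\mathcal G(\overline S)-w)^\top,\qquad B=\overline T^{-1}.$$
Translating a graph preserves maximal monotonicity and type (D), so $A$ and $B$ have both properties. By Theorem 3.1 and (5), $f\in\mathcal H_A$ and $g\in\mathcal H_B$. By Lemma 4.1, $f^*\ge\pi$ and $g^*\ge\pi$. Fix $\varepsilon>0$.

*An approximate solution.* Condition (6) is the hypothesis of Theorem 2.3 for $f$ and $g\circ\varrho_2$, the pair of functions used in the duality approach of [12]. Therefore
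$$-\inf(f+g\circ\varrho_2)=\min_{(u^*,u^{**})}\{f^*(u^*,u^{**})+g^*(-u^*,u^{**})\}\ge0,$$
and we can choose $(y_0,y_0^*)\in Y\times Y^*$ with
$$f(y_0,y_0^*)+g(y_0,-y_0^*)\le\varepsilon^2. \tag{8}$$

*Correction.* As in the sum theorems of [10, 16, 17], consider the convex function
$$F(y,y^*)=\inf_{a^*+b^*=y^*}\{f(y,a^*)+g(y,b^*)\},$$
and let $H$ be its lower semicontinuous hull. Since $F\ge\pi$ and $\pi$ is continuous, $H\ge\pi$. Also $H^*=F^*$, and $H(y_0,0)\le\varepsilon^2$ by (8).

On $Y\times Y^*\times Y^*$, set $f_1(y,a^*,b^*)=f(y,a^*)$ and $g_1(y,a^*,b^*)=g(y,b^*)$. Then
$$\operatorname{dom}f_1-\operatorname{dom}g_1=(p_1\operatorname{dom}f-p_1\operatorname{dom}g)\times Y^*\times Y^*,$$
so Theorem 2.3 applies by (7). The conjugate $f_1^*$ is finite only where its third argument is zero, and $g_1^*$ only where its second argument is zero. Hence
$$H^*(u^*,u^{**})=(f_1+g_1)^*(u^*,u^{**},u^{**})=\min_{a^*+b^*=u^*}\{f^*(a^*,u^{**})+g^*(b^*,u^{**})\}\ge\langle u^{**},u^*\rangle. \tag{9}$$

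Lemma 4.2, applied at $z_0=(y_0,0)$, now gives $(y,y^*)$ with $\|y^*\|\le2\varepsilon$ and $H^*(y^*,y)=\langle y,y^*\rangle$. By (9), we can write $y^*=a^*+b^*$ with
$$f^*(a^*,y)+g^*(b^*,y)=\langle y,a^*\rangle+\langle y,b^*\rangle .$$
As $f^*,g^*\ge\pi$, the equality holds term by term. Lemma 4.1 then gives $(y,a^*)\in\mathcal G(A)$ and $(y,b^*)\in\mathcal G(B)$. Consequently,
$$(w^{**}+y^*,w^*)=(w^{**}+a^*,w^*+y)+(b^*,-y)\in\mathcal G(\overline S)+\mathcal G(-\overline T).$$
By Theorem 3.1(b), this set is contained in $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$. Taking $\varepsilon=1/n$ and $w_n^{**}=w^{**}+y^*$ completes the proof. $\square$

**Remark 4.4.** Condition (7) serves only to keep the second coordinate exactly equal to $w^*$. For $S$ and $T$ of type (D\*), condition (6) alone gives $w\in\operatorname{cl}(\mathcal G(\widetilde S)+\mathcal G(-\widetilde T))$.

Indeed, by (8), the nonnegative numbers $(f-\pi)(y_0,y_0^*)$ and $(g-\pi)(y_0,-y_0^*)$ have sum at most $\varepsilon^2$. Lemmas 4.2 and 4.1, applied to $f$ and $g$ separately, give $(y_1,a^*)\in\mathcal G(A)$ and $(y_2,b^*)\in\mathcal G(B)$ within $2\varepsilon$ of $(y_0,y_0^*)$ and $(y_0,-y_0^*)$, respectively. The point $(w^{**}+a^*+b^*,\,w^*+y_1-y_2)$ belongs to $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$ and lies within $4\varepsilon$ of $w$.
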